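# Distributed data clustering without quantization: convergence and a tight bound on unsettled rounds

Claude

*Autonomous unpublished manuscript*

**Abstract** In split-and-merge distributed clustering, each of $n$ nodes keeps at most $k$ weighted cluster summaries, shares them with its neighbors, and compresses what it receives using an application-specific rule. Eyal, Keidar and Rom stated a convergence theorem for this process with quantized weights, without a quantitative guarantee. We show that rounding can prevent convergence for arbitrarily fine quanta, and we study a variant that halves weights exactly and sends once per receipt. On any strongly connected network with reliable asynchronous links, for any rule and any continuous mergeable summary, its nodes converge in earth mover's distance to one clustering of the input. If cluster weights stay bounded below, they also converge in the original, stronger sense.

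Our main result is quantitative. Call a *round* the time that plain averaging needs to mix on the same schedule. For Lipschitz summaries of unit Gaussian width and $k\ge2$, at most $O_k(n\varepsilon^{-1}\log^{k-2}(1/\varepsilon))$ rounds contain a disagreement or a change larger than $\varepsilon$. This bound needs no lower bound on weights. For fixed $k$ it is tight on every network with $n\ge3$, over the class of rules that may assign clusters fractionally and depend on the history.

**Keywords** Sensor networks · Distributed clustering · Asynchronous gossip · Convex order

## 1 Introduction

A sensor network often needs a short description of its readings that says more than their average. If a few sensors are close to a fire, for instance, a useful description has one cluster for the ambient temperature and another for the hot spot. When bandwidth is too scarce to gather the readings, the nodes have to build this description together.

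Eyal, Keidar and Rom [6] proposed a generic algorithm for the task. A node repeatedly gives half the weight of each of its clusters to a neighbor. The neighbor merges clusters until at most $k$ remain, following a *partition rule* supplied by the application. Their main theorem states that, for every rule, all nodes converge to the same clustering.

A node that acts on its current output needs more than a limit. It needs to know how often its output can be far from those of other nodes, or be about to change. The proof in [6] gives no such bound. It also depends on rounding all weights to multiples of a quantum.

After fixing the model in Sect. 3, we show in Sect. 4 that this rounding can keep the relative weights from converging, so the theorem of [6] needs a repair. Exact halving alone does not suffice. We therefore also tie sending to receiving, while keeping the network model, the number of summaries per message and the freedom of the partition rule. In Sect. 5 we prove that the resulting algorithm converges. The proof replaces the Lipschitz requirement of [6] by continuity, and it admits *soft* rules, which may divide a cluster among several groups.

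A rule that depends on the history can keep two clusters apart for as long as it likes and then merge them. So the time of the last large change cannot be bounded. The *number* of rounds with a large change or disagreement can be bounded, and Sects. 6 and 7 determine its worst-case order for each fixed $k$.

The results are as follows.

- **Convergence** (Theorem 1). For continuous mergeable summaries, every execution converges in earth mover's distance. With any positive floor on cluster weights, the algorithm solves the distributed clustering problem as defined in [6].
- **Upper bounds** (Theorem 2). For Lipschitz summaries of unit width and $k\ge2$, the number of $\varepsilon$-unsettled rounds is $O_k(n\varepsilon^{-1}\log^{k-2}(1/\varepsilon))$, and also $O(k^6n\varepsilon^{-2})$. For rules that do not divide clusters and have a fixed floor $q$, it is $O_{n,k,q}(\log^k(1/\varepsilon))$.
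- **Lower bound** (Theorem 3). For $n\ge 3$, soft history-dependent rules attain the first bound on every schedule. For $k\ge3$, history-dependent rules that do not divide clusters attain it up to one logarithmic factor.

## 2 Related work

The closest work is [6], from which we take the problem, the split-and-merge scheme and the description of clusters by mixture vectors. Other distributed clustering methods treat particular objectives, such as Gaussian likelihood [10], k-means [8] or a family of clustering losses [1]. We know of no earlier quantitative bound for split-and-merge clustering with an arbitrary rule.

For $k=1$ the problem is gossip averaging [2, 9]. Olshevsky et al. [12] prove convergence of push-sum when intercommunication intervals grow logarithmically. The facts about averaging that we need (Lemma 1) follow from the variance argument of Nedić et al. [11] and a cut count of the kind used for rotor walks [16]. Proskurnikov et al. [13] survey the use of averaging *inequalities*, of which our Lemma 2 is a simple instance.

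Counting eventful steps, in place of bounding the last one, is the approach of Chazelle's $s$-energy [3]. Chazelle and Karntikoon [4] obtain bounds of order $((n^2/\rho)\log(1/\varepsilon))^m$ for reversible averaging systems with at most $m$ components and nonzero coefficients at least $\rho$. Theorem 2(c) adapts their recursion. Such bounds diverge as the smallest weight tends to zero, so our main bound needs a different argument.

Sonin's decomposition–separation theorem [15] describes, qualitatively, finite systems that mix with no lower bound on weights. Gordon and Sonin [7] show that a bounded martingale with four values at each time can have infinitely many expected crossings of every interior level. Their result prompted the construction in Sect. 7. We also use the classical description of convex order by integrated distribution functions [14], and the comparison of $k$-atomic measures by random projections, as in Doss et al. [5]. The main new tool is the covering bound of Lemma 4.

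## 3 Model and problem definitions

### 3.1 Network model

There are $n\ge2$ nodes on a fixed, strongly connected directed graph. Each message is delivered exactly once, after a finite but arbitrary delay, and messages may be reordered. Nodes choose destinations *fairly*: a node that sends infinitely often uses each outgoing link infinitely often. Round robin is one such choice.

Logarithms are to base 2. We write $C$ for absolute constants and $C_k,c_k$ for positive constants that depend only on $k$. Their values may change between occurrences.

### 3.2 The distributed clustering problem

Node $i$ has an input $val_i$. A *cluster* is a nonzero vector $v\in\mathbb R^n_{\ge0}$, where $v_i$ is the amount of $val_i$ it contains. Its *weight* is $\|v\|_1$. Its *summary* $f(v)$ lies in a pseudo-metric space $(\mathcal S,d_S)$. A *clustering of the input* is a finite family of clusters with sum $(1,\dots,1)$.

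Each node outputs a list of summary–weight pairs. The *relative weight* of a pair is its share of the total weight of the list.

**Definition 1** (*Distributed clustering* [6]) An algorithm solves the distributed clustering problem if, in every execution, there is a clustering $dest$ of the input with the following property. For each node and time, the node's clusters can be mapped to those of $dest$ so that, as time tends to infinity:

1. the largest distance between a summary and the summary of its image tends to zero;
2. the relative weight mapped to each cluster of $dest$ tends to that cluster's relative weight.

For quantitative statements we need a distance between outputs.

**Definition 2** (*Earth mover's distance*) Regard two lists as probability measures on $\mathcal S$, using relative weights. Their distance $W$ is the minimum of $\mathbb E\,d_S(X,Y)$ over all couplings $(X,Y)$ of these measures.

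We use the same symbol for probability measures on a Euclidean space.

## 4 Generic clustering algorithm

Sect. 4.1 explains why the algorithm of [6] has to change. We give the variant in Sect. 4.2, the requirements on summaries in Sect. 4.3, and the notion of a round in Sect. 4.4.

### 4.1 Example: centroids with rounded weights

In [6], a node may send at arbitrary times. From each cluster it keeps the multiple of a quantum $q$ nearest to half the weight, and it sends the rest. In the *centroid* instantiation, a summary is a weighted average and the closest centroids are merged first.

**Proposition 1** *Let $1/q\ge3^8$ be an integer. The centroid algorithm of [6], with $n=5$ and $k=2$, has a fair execution that violates Definition 1.*

*Proof* Take the ring $1\to2\to3\to4\to5\to1$. Nodes 3 and 4 have input 1, and the others have input 0. Deliver every message immediately and repeat the following lap. Nodes 2, 3, 4, 5 send once each, in this order. Then node 1 sends for as long as both of its clusters weigh at least $2q$.

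Each receipt involves both values. Merging the closest centroids, and joining any cluster of weight $q$ to one of the same value, therefore groups the clusters by value.

Splitting a weight of at least $2q$ leaves at least a third in each part. In the first lap, nodes 2–5 split only weights of at least $3^{-3}$. Each value has total weight at least 2, so when node 1 starts sending it holds at least $2\cdot3^{-4}$ of each. In the next lap, nodes 2–5 then split only weights of at least $2\cdot3^{-8}\ge2q$. By induction, no cluster of weight $q$ is ever split and all laps are well defined.

At the end of each lap, one of the two clusters of node 1 weighs exactly $q$. The weighted mean of its centroids is then at most $1/3$ or at least $1/2$. Definition 1 would force this mean to tend to $2/5$. □

The example contradicts Lemma 8 of [6], which applies a result on exact averaging to rounded weights. It does not contradict the convergence of the summaries.

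Exact halving with arbitrary timing also fails. Take $k=1$ and two nodes with inputs 0 and 1. In phase $j\ge1$, let each node send $j+1$ times, and then deliver all messages. The difference between the centroids is multiplied by $-(1-2^{-j})$, and $\prod_{j\ge1}(1-2^{-j})>0$.

### 4.2 Algorithm

In Algorithm 1, a node sends once at the start and once after each receipt. Every node and every message thus holds total weight exactly $1/2$.

```
Algorithm 1: Generic clustering without quantization, code for node i

1  initially
2     clustering_i ← { ⟨valToSummary(val_i), 1/2⟩ }
3     send clustering_i to a fairly chosen neighbor
4  on receiving incoming, atomically
5     bigSet ← multiset union of clustering_i and incoming
6     θ ← partition(bigSet)
7     for each x in {1,…,k} with w_x := Σ_c θ(c,x)·c.weight > 0
8        s_x ← mergeSet({ ⟨c.summary, θ(c,x)·c.weight⟩ : θ(c,x) > 0 })
9     clustering_i ← { ⟨s_x, w_x/2⟩ : w_x > 0 }
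10    send clustering_i to a fairly chosen neighbor
```

The rule `partition` assigns a fraction $\theta(c,x)\ge0$ of cluster $c$ to group $x$, with $\sum_{x=1}^k\theta(c,x)=1$. It is otherwise arbitrary, and may depend on the entire history of the execution.

A rule is *hard* if all fractions are 0 or 1. It has *floor* $q\in(0,1]$ if every nonzero $w_x$ is at least $q$. A floor involves no rounding: it only forbids very light groups. The rules in [6] are hard, and their groups always weigh at least two quanta.

### 4.3 Instantiation requirements

Let $\mathbf e_i$ be the $i$th unit vector and let $\Delta$ be the probability simplex in $\mathbb R^n$. Throughout the paper, summaries are *mergeable*, meaning that they satisfy three requirements of [6]:

- **R2** $\texttt{valToSummary}(val_i)=f(\mathbf e_i)$.
- **R3** $f(\alpha v)=f(v)$ for $\alpha>0$.
- **R4** Applied to pairs $\langle f(v),\|v\|_1\rangle$, $v\in V$, `mergeSet` returns $f(\sum_{v\in V}v)$.

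Requirement **R1** of [6] bounds $d_S(f(v),f(v'))$ by $\rho$ times the angle between $v$ and $v'$. For convergence we need only that $f$ is continuous on $\Delta$.

For the quantitative bounds we use a Lipschitz condition in a form that records the scale of the data. We call $f$ *Lipschitz of width $R$* if there are vectors $\varphi_1,\dots,\varphi_n$ in a Euclidean space, called *features*, such that

$$d_S(f(p),f(p'))\le\Big\|\sum_i(p_i-p_i')\varphi_i\Big\|_2\qquad(p,p'\in\Delta),\tag{1}$$

and $R=\mathbb E\max_{i,j}\langle g,\varphi_i-\varphi_j\rangle$ for a standard Gaussian vector $g$.

R1 implies (1) with $\varphi_i=\pi\rho\sqrt n\,\mathbf e_i$, because the angle between $p,p'\in\Delta$ is at most $\pi\sqrt n\|p-p'\|_2$. For centroids of inputs of diameter $D$ in $\mathbb R^d$, the choice $\varphi_i=val_i$ gives $R\le D\min(\sqrt d,\sqrt{8\ln n})$. Gaussian summaries also satisfy (1), even when $d_S$ compares covariances as well as means, since the mean and covariance of a weighted sample are polynomials in $p$.

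### 4.4 Auxiliaries and rounds

Attach to each stored pair an auxiliary vector, initially $\mathbf e_i/2$, and scale and add these vectors along with the weights. By R2–R4 and induction, a pair with vector $v$ always equals $\langle f(v),\|v\|_1\rangle$ (compare [6, Lemma 1]).

Regard the message sent in line 10 as the continuation of the one just received. There are then $n$ travelling *tokens*. Nodes and tokens together form $2n$ *holders*. A *step* is a receipt; it involves two holders and leaves them with the same list. Time $t$ refers to the state after $t$ steps. The *schedule* is the sequence of pairs of holders that take steps.

Holder $a$ defines a probability measure on $\Delta$ with at most $k$ atoms,
$$\mu_a(t)=\sum_{v\text{ held by }a}2\|v\|_1\,\delta_{v/\|v\|_1}.$$
Steps conserve the sum of all auxiliary vectors, so

$$\frac1{2n}\sum_a\int p\,d\mu_a(t)=\Big(\frac1n,\dots,\frac1n\Big).\tag{2}$$

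In *plain averaging*, each holder has a number, and a step replaces its two numbers by their mean. Let $P(s,t)$ be the doubly stochastic matrix that takes the numbers at time $s$ to those at time $t$. Put $\gamma=1/(4n)$.

**Definition 3** (*Rounds*) Let $t_0=0$, and let $t_{r+1}$ be the first time $t$ at which all entries of $P(t_r,t)$ are at least $\gamma$. Round $r$ is the interval $[t_r,t_{r+1}]$.

Rounds depend only on the schedule, and nodes do not need to detect them. The matrix of a round is the mean of the uniform matrix and a stochastic matrix. A round of plain averaging therefore shrinks the range of the numbers by at least half. Appendix A proves the following.

**Lemma 1** *Every round ends. If $s\le t_r$ and $t\ge t_{r+1}$, all entries of $P(s,t)$ are at least $\gamma$. If the network is bidirectional with $m$ links, nodes use round robin, and each message is handled within one time unit, then a round lasts $O(mn^3\log n)$ time units.*

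## 5 Convergence proof

We follow the holders' measures through convex test functions, so there is no need to trace individual clusters. Sect. 5.1 shows that the measures have a common limit. Sect. 5.2 passes from measures to outputs.

### 5.1 Collective convergence

**Lemma 2** (Envelope) *Let $\psi$ be convex on $\Delta$. Put $x_a(t)=\int\psi\,d\mu_a(t)$ and $X_r=\max_ax_a(t_r)$. For every holder $a$ and every time $s$ in round $r$,*
$$x_a(s)\le X_r\qquad\text{and}\qquad X_{r+2}\le(1-\gamma)X_r+\gamma\,x_a(s).$$

*Proof* A step of holders $a,b$ divides the measure $(\mu_a+\mu_b)/2$ into groups and moves each group to its barycenter. By Jensen's inequality, both new values are at most $(x_a+x_b)/2$. Hence $x(t)\le P(s,t)x(s)$ coordinatewise whenever $s\le t$, which gives the first claim. For the second, take $t=t_{r+2}$. All entries of $P(s,t_{r+2})$ are at least $\gamma$ by Lemma 1, and all coordinates of $x(s)$ are at most $X_r$. □

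**Lemma 3** *All the measures $\mu_a(t)$ converge weakly to one probability measure $\mu$. It has at most $k$ atoms and barycenter $(1/n,\dots,1/n)$.*

*Proof* Let $\psi$ be convex and continuous. By Lemma 2, $X_r$ decreases to a finite limit, and throughout round $r$,
$$0\le X_r-x_a(s)\le(X_r-X_{r+2})/\gamma.$$
So all $x_a(s)$ tend to the same limit.

Every polynomial on $\Delta$ is a difference of convex polynomials, as one sees by adding a large multiple of $\|p\|_2^2$. Polynomials are dense among continuous functions on the compact set $\Delta$. The measures therefore have a common weak limit.

The probability measures with at most $k$ atoms are a continuous image of a compact set of weights and positions, so they form a closed set. The barycenter is given by (2). □

### 5.2 Distributed convergence

**Theorem 1** *Let the summaries be mergeable and continuous on $\Delta$. In every execution of Algorithm 1, with any partition rule, there is a clustering $dest$ of the input into at most $k$ clusters such that $W(\mathtt{clustering}_i(t),dest)\to0$ for all nodes $i$. If the rule has a positive floor, the algorithm solves the problem of Definition 1.*

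*Proof* Write $\mu=\sum_x\pi_x\delta_{p_x}$, with distinct points $p_x$ and $\pi_x>0$. By Lemma 3 the vectors $n\pi_xp_x$ sum to $(1,\dots,1)$. Let them form $dest$.

Given $\eta>0$, choose small disjoint balls of equal radius around the points $p_x$, on which $d_S(f(p),f(p_x))\le\eta$. The $\mu_i(t)$-mass of ball $x$ tends to $\pi_x$, and the mass outside the balls tends to zero. Since $d_S$ is bounded on $f(\Delta)$, the upper limit of $W$ is at most $\eta$. This proves the first claim.

With floor $q$, every cluster has relative weight at least $q$, so eventually no cluster lies outside the balls. Mapping each cluster to the nearest $p_x$ then satisfies both conditions of Definition 1. □

## 6 Counting unsettled rounds

**Definition 4** (*Unsettled round*) A round is *$\varepsilon$-unsettled* if
$$W(\mathtt{clustering}_i(s),\mathtt{clustering}_j(s'))>\varepsilon$$
for some nodes $i,j$, possibly equal, and some times $s,s'$ in the round. Let $N_\varepsilon$ be the number of such rounds in the whole execution.

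In every other round, all nodes agree and hold still to within $\varepsilon$. For $k=1$ the algorithm is plain averaging, and $N_\varepsilon$ is at most logarithmic in $1/\varepsilon$. From now on $k\ge2$.

Sect. 6.1 states a covering bound for measures on a line. Sect. 6.2 applies it to one-dimensional projections of an execution, and Sect. 6.3 combines the projections.

### 6.1 Profiles

The *profile* of a probability measure $\nu$ on $\mathbb R$ with at most $k$ atoms is
$$u(x)=\int\max(x-y,0)\,d\nu(y).$$
It is convex and piecewise linear, and its slope jumps by $w$ at an atom of mass $w$. It vanishes to the left of all atoms and equals $x-\mathrm{mean}(\nu)$ to their right. We speak of the atoms and mean of $u$, and write $\|\cdot\|$ for the supremum norm. Three facts will be used.

- **P1** Moving an atom of mass $w$ by a distance $D$ changes the profile by at most $wD$. The means of $u$ and $u'$ differ by at most $\|u-u'\|$.
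- **P2** If $\|u-u'\|\le A$ and $u$ has an atom of mass $w$ at $y$, then $u'$ has an atom within $4A/w$ of $y$.
- **P3** $W(\nu,\nu')\le4k\|u-u'\|$.

P1 is immediate. For P2, let $D$ be the distance from $y$ to the nearest atom of $u'$. The second difference at $y$ with step $D$ is zero for $u'$ and at least $wD$ for $u$, so $wD\le4A$. For P3, $W$ is the $L^1$ distance between the distribution functions, which is the total variation of $u-u'$. This function has fewer than $2k$ nonconstant linear pieces, and it varies by at most $2\|u-u'\|$ on each.

The next lemma is the core of the upper bound. Profiles have $2k-1$ parameters, but a nearly ordered family of them is one-dimensional up to logarithmic factors.

**Lemma 4** (Covering) *Let $0<\eta\le1$, and let $F$ be a set of profiles with atoms in $[0,1]$. Suppose that any two members have means within $2\eta$ and can be named $u,u'$ so that $u'\le u+\eta$. Then $F$ can be divided into at most $C_k\eta^{-1}\log^{k-2}(2/\eta)$ sets of diameter at most $\eta/4$.*

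The proof, in Appendix B, sorts profiles by the scales of the gaps between their atoms. For each set of scales it constructs one real potential that controls the distance between nearly ordered profiles.

### 6.2 One-dimensional projections

Fix $\xi\in[0,1]^n$. Let $u_{a,t}$ be the profile of the image of $\mu_a(t)$ under $p\mapsto\langle\xi,p\rangle$. Define
$$U_r=\max_au_{a,t_r},\qquad\delta_r=\max_{a,\ t_r\le s\le t_{r+1}}\|U_r-u_{a,s}\|\le1,$$
and let $v_r$ be a profile that attains $\delta_r$.

Apply Lemma 2 to the functions $\psi(p)=\max(x-\langle\xi,p\rangle,0)$. It shows that $U_r$ decreases with $r$, that all profiles of round $r$ lie between $U_r-\delta_r$ and $U_r$, and that

$$U_{r+2}\le(1-\gamma)U_r+\gamma v_r.\tag{3}$$

In particular, any two profiles of round $r$ are within $\delta_r$ of each other.

**Lemma 5** *For $0<\varepsilon\le1$, the number of rounds with $\delta_r>\varepsilon$ is at most $C_kn\varepsilon^{-1}\log^{k-2}(2/\varepsilon)$, and at most $8n\varepsilon^{-2}$.*

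*Proof* Fix $0<\eta\le1$ and consider the rounds with $\eta/2<\delta_r\le\eta$. For two such rounds $r<r'$,
$$v_{r'}\le U_r\le v_r+\eta.$$
By P1, the mean of $v_r$ is within $\eta$ of the mean of each holder at time $t_r$. By (2), it is then within $\eta$ of $\frac1n\sum_i\xi_i$. So Lemma 4 applies to these profiles $v_r$.

Take one of the resulting sets, and let $V$ be its pointwise supremum. Among the rounds under consideration with $v_r$ in this set, list those of one parity as $r_1<r_2<\cdots$. We have $U_{r_1}\le V+\eta$. By (3),
$$U_{r_{j+1}}\le U_{r_j+2}\le(1-\gamma)U_{r_j}+\gamma V,$$
so $\sup(U_{r_j}-V)\le(1-\gamma)^{j-1}\eta$. On the other hand, $V\le v_{r_j}+\eta/4$ gives $\sup(U_{r_j}-V)>\eta/4$. Hence $j<1+4n\ln4$.

Each set thus accounts for $O(n)$ rounds. Summing over the values $\eta=2^{-i}>\varepsilon$, $i\ge0$, proves the first bound.

For the second bound, $U_r-v_r$ is nonnegative, 1-Lipschitz, zero on $(-\infty,0]$ and constant on $[1,\infty)$. Its integral over $[0,1]$ is therefore at least $\delta_r^2/2$. By (3),
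$$\frac\gamma2\sum_r\delta_r^2\le\sum_r\int_0^1(U_r-U_{r+2})\le\int_0^1(U_0+U_1)\le1.\qquad\square$$

### 6.3 General summaries

**Theorem 2** *Let $k\ge2$, let the summaries be mergeable and Lipschitz of width $R$, and let $0<\varepsilon\le R$. Every execution of Algorithm 1, with any partition rule, satisfies*

$$\text{(a)}\quad N_\varepsilon\le C_k\,n\,\frac R\varepsilon\,\log^{k-2}\frac{2R}\varepsilon,\qquad\qquad\text{(b)}\quad N_\varepsilon\le C\,k^6\,n\,\frac{R^2}{\varepsilon^2}.$$

*If the rule is hard and has floor $q$, then also*

$$\text{(c)}\quad N_\varepsilon\le\Big(\frac{C_kn^3}q\log\frac{2nR}{q\varepsilon}\Big)^k.$$

*Proof* Draw a standard Gaussian vector $g$, and call it *narrow* if $\max_{i,j}\langle g,\varphi_i-\varphi_j\rangle\le4R$. By Markov's inequality, this has probability at least $3/4$. For narrow $g$, put
$$\xi_i=\frac{\langle g,\varphi_i\rangle-\min_j\langle g,\varphi_j\rangle}{4R}\in[0,1].$$

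Fix an $\varepsilon$-unsettled round $r$ and two outputs that witness it. Let $\nu,\nu'$ be the images of their measures under $p\mapsto\sum_ip_i\varphi_i$. By (1), $W(\nu,\nu')>\varepsilon$.

For an atom $y$ of $\nu$ and an atom $y'$ of $\nu'$, the inequality
$$|\langle g,y-y'\rangle|\ge\frac{\|y-y'\|_2}{2k^2}$$
fails with probability less than $0.4/k^2$. So with probability at least $1/3$, the vector $g$ is narrow and the inequality holds for all such pairs.

On this event, every coupling of the two $\xi$-projections costs more than $\varepsilon/(8k^2R)$. By P3,
$$\delta_r>\varepsilon':=\frac{\varepsilon}{32k^3R}.$$
Summing over the unsettled rounds gives
$$\tfrac13N_\varepsilon\le\mathbb E\big[\mathbf 1_{g\text{ narrow}}\cdot\#\{r:\delta_r>\varepsilon'\}\big].$$
The two bounds of Lemma 5 now yield (a) and (b). Part (c) is proved in Appendix C. □

Under the timing assumptions of Lemma 1, multiplying any of these bounds by $O(mn^3\log n)$ bounds the total time spent in unsettled rounds.

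## 7 Lower bound

We show that each cluster beyond the second can indeed cost a logarithmic factor. We use centroids of inputs in $\{0,1\}$, so $R=\sqrt{2/\pi}$. Fix any network with $n\ge3$ and any fair schedule.

### 7.1 Pushes

The rule gives each cluster one of $k$ labels. A holder's *state* $z$ lists the mass (relative weight) and the first moment of each label. By default, the rule merges equal labels. This is plain averaging of states, so enough default steps bring all holders arbitrarily close to their average, which we call the *common state*.

For labels $A,B$, let $\Pi_\theta$ be the linear map on states that moves a fraction $\theta$ of $A$ into $B$. We use two operations. Each is followed by at least two full rounds of default steps.

- **Push mass $\sigma\le w_A$ from $A$ to $B$.** At one step, merge equal labels and apply $\Pi_\theta$ with $\theta=\sigma/w_A$. The node's state changes from $z$ to $\Pi_\theta z$. Two of the $2n$ holders are affected, so the new common state is $\Pi_{\theta/n}z$. In it, mass $\sigma/n$ has moved.
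- **Empty $A$ into $B$.** Apply $\Pi_1$ at every step of a round. Every holder takes part in a round and $\Pi_1$ is idempotent, so the new common state is $\Pi_1z$.

We analyze a finite script of operations as if each started exactly at the common state. This is justified because the operations are fixed linear maps, and $W$ is continuous in the states. Long enough waiting periods therefore make all errors as small as desired.

Let $y_A,y_B$ be the centroids, and put $J(A,B)=w_B|y_A-y_B|$. Moving part of $A$ into $B$ preserves both $y_A$ and $J(A,B)$. A push of mass $\sigma$ changes the node's output by at least

$$\frac{2\sigma J(A,B)}{\sigma+w_B}\tag{4}$$

in $W$. Indeed, this is the decrease in the integral of the 1-Lipschitz function $|y-y'|$, where $y'$ is the new centroid of $B$.

Call a push *large* if (4) is at least $2\varepsilon$. With small enough errors, distinct large pushes make distinct rounds $\varepsilon$-unsettled.

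### 7.2 Recursive doubling

Fix an integer $\ell\ge2$ and put $M=2^\ell$.

**Lemma 6** (Doubling) *Suppose that $w_B=w>0$, that $w_A\ge2w$, that $j$ other labels are empty, and that $J=J(A,B)\ge3\varepsilon(2M)^j$. There is a script whose only net effect is to move mass $w$ from $A$ to $B$, and whose number of large pushes is at least*
$$\frac{nJ}{6\varepsilon}\Big(\frac{\ell-1}2\Big)^j.$$

*Proof* We use induction on $j$. Throughout the script, $A$ retains mass at least $w$, so all pushes from $A$ are feasible.

*Basis.* Let $K=\lfloor J/(3\varepsilon)\rfloor\ge J/(6\varepsilon)$. Make $nK$ pushes of mass $\sigma=w/K$. Since $\sigma+w_B\le3w$, each has (4) at least $2J/(3K)\ge2\varepsilon$.

*Step.* Choose an empty label $G$ and repeat the following $M$ times.

1. Move mass $w/M$ from $A$ to $G$, using $n$ pushes.
2. Apply the script for $j-1$ to the pair $(B,G)$, $\ell-1$ times in succession. Each application doubles the mass of $G$.
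3. Empty $G$ into $B$.

The net effect of one repetition is to move mass $w/M$ from $A$ to $B$. At its start, $w\le w_B\le2w$, so $|y_A-y_B|\ge J/(2w)$. After item 1, therefore,
$$J(B,G)\ge\frac J{2M}\ge3\varepsilon(2M)^{j-1},$$
and item 2 preserves $J(B,G)$.

Before each application in item 2, $G$ has mass at most $2^{\ell-2}w/M=w/4$, and $B$ has mass at least $3w/4$. So the induction hypothesis applies. There are $M(\ell-1)$ applications, each with $J(B,G)\ge J/(2M)$, which gives the stated count. □

**Theorem 3** *For each $k\ge2$ there are $c_k,\varepsilon_k>0$ with the following property. For every network with $n\ge3$, every fair schedule and every $0<\varepsilon\le\varepsilon_k$, there are inputs in $\{0,1\}$ and a history-dependent soft rule for which Algorithm 1 with centroids has*
$$N_\varepsilon\ge c_k\,n\,\varepsilon^{-1}\log^{k-2}(1/\varepsilon).$$
*For $k\ge3$, a history-dependent hard rule achieves $N_\varepsilon\ge c_kn\varepsilon^{-1}\log^{k-3}(1/\varepsilon)$. Both rules have a positive floor, which depends on $n$, $k$, $\varepsilon$ and the schedule.*

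*Proof* Give $\lfloor n/3\rfloor$ nodes input 1 and label $B$. Give the others input 0 and label $A$, and begin with default steps. The common state has $w_A\ge2w_B$ and $J\ge1/5$.

Take $j=k-2$ and $\ell=\lfloor\frac1k\log(1/\varepsilon)\rfloor$. For small $\varepsilon$ we have $\ell\ge2$ and
$$3\varepsilon(2M)^{k-2}\le3\cdot2^{k-2}\varepsilon^{2/k}\le1/5.$$
Lemma 6 gives the first claim.

For a hard rule, run the script for $k-1$ labels and reserve one label $X$. Default steps and emptying are already hard, so it remains to imitate a push of mass $\sigma$ from $A$ to $B$.

At a common state, a hard rule can push half of a label by relabeling only the incoming cluster. Let $\lambda$ be the share of $X$ in the combined mass of $A$ and $X$. Such pushes between these two labels implement the maps
$$\lambda\mapsto\lambda+\frac{1-\lambda}{2n}\qquad\text{and}\qquad\lambda\mapsto\Big(1-\frac1{2n}\Big)\lambda.$$
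These are contractions of $[0,1]$ whose images cover $[0,1]$. Their compositions, applied to 0, therefore give a dense set.

So we can bring the mass of $X$ arbitrarily close to $\sigma$, assign both $X$-clusters to $B$ at one step, and then empty $X$ into $A$. Since $X$ and $A$ have the same centroid, both the node's output and the common state change as in the original push, up to an arbitrarily small error.

After either script ends, let the rule put everything into one group. Only finitely many group weights then occur in the execution, so the rule has a positive floor. □

In particular, the order of the bound in Theorem 2(a) cannot be improved for rules with a floor, unless the bound is allowed to depend on the floor.

## 8 Conclusion

With exact halving and one send per receipt, split-and-merge clustering of continuous mergeable summaries converges under full asynchrony, for every partition rule. For Lipschitz summaries of unit width and fixed $k\ge2$, the worst-case number of $\varepsilon$-unsettled rounds, over all rules, is $\Theta_k(n\varepsilon^{-1}\log^{k-2}(1/\varepsilon))$.

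Some questions remain open. For hard rules with $k\ge3$, our bounds differ by one logarithmic factor. Our lower bounds use adversarial rules, so particular rules such as closest-centroid merging may do much better. As in [6], the quality of the limiting clustering depends on the rule and is not addressed here.

## Appendix A: Rounds

*Proof of Lemma 1* Call an interval a *sweep* if its steps, viewed as edges, form a connected graph on the $2n$ holders. An interval is a sweep if every token takes a step in it, and every link carries a message that is both sent and received by steps in it.

Some message is always in transit, so some node takes infinitely many steps. By fairness, reliability and strong connectivity, every link then carries infinitely many messages. Hence a finite sweep starts at every time.

Run plain averaging over a sweep, and let $Q$ be the sum of squared deviations from the mean. Sort the holders by their starting numbers $x_1\le\dots\le x_{2n}$. Until a step crosses the cut after position $c$, the numbers on its lower side stay at most $x_c$, and those on its upper side stay at least $x_{c+1}$.

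A step that is the first to cross several cuts thus averages two numbers that differ by at least the sum of the corresponding gaps. It lowers $Q$ by half the square of their difference. Every cut is crossed, so $Q$ falls by at least
$$\frac12\sum_c(x_{c+1}-x_c)^2\ge\frac{(x_{2n}-x_1)^2}{4n}\ge\frac Q{2n^2}.$$
Starting from a unit vector, $\lceil4n^2\ln(4n)\rceil$ sweeps give $Q\le\gamma^2$. All coordinates are then at least $1/(2n)-\gamma=\gamma$, so the round has ended.

Multiplying on either side by a doubly stochastic matrix preserves a lower bound on all entries. This proves the second claim.

For the last claim, consider $T$ time units, with $T$ an integer, in which some link is unused. At least $nT$ messages are sent. Let $b_i$ be the least number sent on an outgoing link of node $i$. By round robin, each outgoing link of $i$ carries at most $b_i+1$ messages.

Let $b<b'$ be consecutive values among the $b_i$, and let $S=\{i:b_i\ge b'\}$. Equally many links, and at least one, leave and enter $S$. The exits and entries of each token alternate, so $b'-(b+1)\le n$.

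Since $\min_ib_i=0$, every link carries at most $(n-1)(n+1)+1=n^2$ messages. Thus $T\le mn$, and any $mn+2$ time units contain a sweep. □

## Appendix B: Covering nearly ordered profiles

In this appendix, an *integer profile* is one whose atoms lie at integers. Its *gaps* are the closed intervals between consecutive atoms, and its *rays* are the two unbounded intervals. A gap of length $g$ has *exponent* $\lfloor\log g\rfloor$. The *type* of the profile is the set of exponents of its gaps, which has at most $k-1$ elements.

A pair $(u,u')$ is *ordered* if $u'\le u+17$ and the means differ by at most 33.

**Lemma 7** (Potential) *For each type $E$ there is a function $\Phi$ on the integer profiles of type $E$ such that every ordered pair of this type satisfies*
$$\|u-u'\|\le\Phi(u)-\Phi(u')+C_k.$$
*Moreover, $0\le\Phi\le C_k2^{\max E}$ if $E$ is nonempty, and $\Phi=0$ otherwise.*

*Proof* Write $E=\{e_1>\dots>e_\tau\}$. Take an ordered pair with measures $\nu,\nu'$, and put $h=u-u'+17\ge0$. Let $M_j$ be the supremum of $h$ over the rays of $u$ and the gaps of $u$ with exponent at least $e_j$. For $M_0$, use the rays alone.

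Since $u'(x)\ge\max(0,x-\mathrm{mean}(u'))$, we have $M_0\le50$. Also $M_\tau=\sup h$, so $\|u-u'\|\le M_\tau+17$. For each $j\ge1$ we construct a potential that controls $M_j$ in terms of $M_{j-1}$.

*Choice of scale.* Each open interval $(2^e/3,\,2k2^e)$, $e\in E$, contains at most one of the $k$ numbers $2k2^{e_j}(6k)^i$, $0\le i<k$. Let $d$ be the least of these numbers that lies in none of the intervals. It depends only on $E$, $j$ and $k$, and
$$2^{e_j}/d\ge\alpha:=(6k)^{-k}.$$

In a profile of type $E$, every gap is either *short*, of length less than $d/k$, or *long*, of length at least $3d$. Gaps of exponent at most $e_j$ are short. The long gaps divide the atoms into *blocks* of diameter less than $d$. Define
$$\Phi_j(u)=\frac1d\sum_{\text{blocks }B}\ \min_z\int_B(y-z)^2\,d\nu(y).$$
This is at most the largest diameter of a block, so $0\le\Phi_j\le k2^{e_1+1}$.

*A test function.* Let $Z$ be the set of block means of $u$. Its points are at least $3d$ apart. Put
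$$\psi(y)=\frac1d\min(\mathrm{dist}(y,Z),d)^2.$$
Then $\Phi_j(u)=\int\psi\,d\nu$.

We claim that $\Phi_j(u')\le\int\psi\,d\nu'$. For a block $B'$ of $u'$, at most one point of $Z$ is at distance less than $d$ from the convex hull of $B'$. Let $z'$ be the point of the hull nearest to it, or any point of the hull if there is none. Then $|y-z'|\le\min(\mathrm{dist}(y,Z),d)$ for all $y\in B'$, which proves the claim.

The function $\psi-d$ has compact support. In the sense of distributions,
$$h''=\nu-\nu',\qquad\psi''=\sum_{z\in Z}\Big(\frac2d\mathbf 1_{(z-d,z+d)}-2\delta_{z-d}-2\delta_{z+d}\Big).$$
Integrating by parts twice gives

$$\Phi_j(u)-\Phi_j(u')\ge\sum_{z\in Z}\Big(\frac2d\int_{z-d}^{z+d}h-2h(z-d)-2h(z+d)\Big).\tag{5}$$

*Estimating the terms.* The points $z\pm d$ lie in long gaps or rays of $u$, so $h(z\pm d)\le M_{j-1}$.

Each gap $G$ of $u$ with exponent $e_j$ lies inside one interval $(z-d,z+d)$. On $G$ the function $u$ is linear, so $h$ is concave and nonnegative there. Hence $\int_Gh\ge\frac12|G|\max_Gh$. By (5),
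$$\Phi_j(u)-\Phi_j(u')\ge\alpha\max_Gh-4kM_{j-1}.$$
Choose $G$ to maximize $\max_Gh$. Then $M_j\le M_{j-1}+\max_Gh$, so
$$\Phi_j(u)-\Phi_j(u')\ge\alpha(M_j-\beta M_{j-1}),\qquad\beta:=5k/\alpha.$$

Finally, put $\Phi=\alpha^{-1}\sum_{j=1}^\tau\beta^{\tau-j}\Phi_j$. The inequalities telescope to
$$\Phi(u)-\Phi(u')\ge M_\tau-\beta^\tau M_0\ge\|u-u'\|-17-50\beta^\tau.\qquad\square$$

Lemma 7 will give sets of bounded diameter. The next lemma reduces that diameter to 3 at the cost of a constant factor. The common type matters here: without it, a light atom could sit at any of logarithmically many scales.

**Lemma 8** (Refinement) *A set of integer profiles of one type, with diameter at most $A\ge1$, can be divided into sets of diameter at most 3, whose number is bounded in terms of $k$ and $A$ alone.*

*Proof* Let $E$ be the type, and fix a member $u_0$. Attach each atom of each member to a nearest atom $z$ of $u_0$. If the attached atom has mass $w$ and lies at distance $D$ from $z$, then $wD\le4A$ by P2. Call it *exposed* if $wD>1/k$.

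Fix an atom $z$ to which exposed atoms are attached. Let $D_z$ be the least of their distances from $z$, a positive integer. An exposed atom at this distance has mass greater than $1/(kD_z)$. By P2, *every* member therefore has an atom within $KD_z$ of $z$, where $K=4Ak+1$.

Now take an exposed atom attached to $z$ at distance $D>2KD_z$. Its own profile has another atom within $D/2$ of $z$. The distance between these two atoms lies in $[D/2,3D/2]$. It is also a sum of fewer than $k$ gap lengths, so it lies in $[2^e,k2^{e+1}]$ for some $e\in E$.

Hence the distance of every exposed atom attached to $z$ lies in one of the at most $k$ intervals
$$[D_z,\,2KD_z],\qquad[2^{e-1},\,k2^{e+2}]\quad(e\in E).$$
In each interval, take the geometric progression of ratio $1+1/(4Ak)$ that starts at its left end. Let $Y$ consist of the atoms $z$ of $u_0$ and the points at these distances on either side of them. The size of $Y$ is bounded in terms of $k$ and $A$.

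Every atom of mass $w$, in every member, is within $1/(kw)$ of $Y$. For an atom that is not exposed, this holds by definition. For an exposed atom, the distance to $Y$ is at most $D/(4Ak)\le1/(kw)$. So moving all atoms of a member $u$ to their nearest points of $Y$ gives a profile $\tilde u$ with $\|u-\tilde u\|\le1$, by P1.

Classify the members by the integers $\lfloor\tilde u(y)-u_0(y)\rfloor$, $y\in Y$. There are at most $(2A+4)^{|Y|}$ classes. Within a class, $\tilde u-\tilde u'$ has absolute value at most 1 on $Y$. It is linear between consecutive points of $Y$ and constant beyond the extreme ones. Thus $\|\tilde u-\tilde u'\|\le1$, and $\|u-u'\|\le3$. □

*Proof of Lemma 4* Multiply all positions by $16/\eta$, which scales the values of profiles by the same factor. Then round the positions down to integers. Rounding raises each profile pointwise by an amount in $[0,1]$ and lowers its mean by at most 1.

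Any two rounded members therefore form an ordered pair, in some order. It suffices to divide them into sets of diameter at most 3. This corresponds to diameter at most 4 before rounding, and $\eta/4$ before scaling.

Divide the rounded members by type and by the integer part of $\Phi$. By Lemma 7, each cell has diameter at most $C_k$. By Lemma 8, it splits into at most $C_k$ sets of diameter at most 3.

It remains to count the cells. The empty type contributes one. At most $(e+1)^{k-2}$ types have largest exponent $e$, and each contributes at most $C_k2^e$ cells. The total is at most
$$1+C_k\sum_{0\le e\le\log(16/\eta)}2^e(e+1)^{k-2}\le C_k\,\eta^{-1}\log^{k-2}(2/\eta).\qquad\square$$

## Appendix C: Hard rules with a floor

*Proof of Theorem 2(c)* The argument follows the decoupling recursion of [4].

The features have diameter at most $\sqrt{\pi/2}\,R\le2R$. Divide them and $\varepsilon$ by $2R$. A cluster with normalized vector $p$ has *position* $\sum_ip_i\varphi_i$, and its *mass* is its relative weight, which is at least $q$.

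Compare finite measures on the convex hull of the features by $\sup_\psi\int\psi\,d(\nu-\nu')$, over 1-Lipschitz functions $\psi$ with $|\psi|\le1$. This distance is subadditive under sums of measures. On probability measures it equals $W$, by Kantorovich duality.

A *strand* on a finite time interval consists of a set of clusters present at its start, together with their descendants, provided that these never merge with other clusters during the interval. The masses of a strand at the holders evolve by plain averaging. A round inside the interval is *$\varepsilon$-bad* for the strand if its measures at two holder–time pairs of the round are more than $\varepsilon$ apart.

Let $B_j(\varepsilon)$ be the supremum of the number of $\varepsilon$-bad rounds, over strands that never have more than $j$ clusters at one holder. Then $B_0=0$, and $N_\varepsilon\le B_k(\varepsilon)$ by (1).

Fix such a strand. Let $D$ be the diameter of its positions. Let $Q$ be the mass-weighted sum of their squared distances from their barycenter, which does not move. Both $D$ and $Q$ are nonincreasing, and
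$$qD^2/2\le Q\le2nD^2.$$

While $D>\varepsilon/4$, divide time into phases. At the start of a phase there are at most $2nk$ positions. Projecting them onto a diameter splits them into two nonempty parts, separated by a slab of width at least $D/(2nk)$. The phase ends with the first step that merges descendants of different parts, or at the end of the interval.

Until that step, both parts are strands and stay on their own sides of the slab. That step lowers $Q$ by at least
$$\frac q2\Big(\frac D{2nk}\Big)^2\ge\frac{qQ}{16n^3k^2},$$
where $D$ and $Q$ are taken at the start of the phase. The number of phases is therefore at most
$$L(\varepsilon)=1+\frac{16n^3k^2}q\ln\frac{64n}{q\varepsilon^2}.$$

After the first full round of a phase, every holder has positive mass from both parts, by Lemma 1. From then on, each part has at most $j-1$ clusters per holder. A round that is $\varepsilon$-bad for the strand is $\varepsilon/2$-bad for one of the parts. Allowing for the first and last rounds, at most $2B_{j-1}(\varepsilon/2)+2$ bad rounds begin in each phase.

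Once $D\le\varepsilon/4$, two of the strand's measures, with total masses $w$ and $w'$, are within $|w-w'|+\varepsilon/2$. Each round shrinks the range of these masses by at least half. So at most $\lceil\log(2/\varepsilon)\rceil\le L(\varepsilon)$ further bad rounds begin. Altogether,
$$B_j(\varepsilon)\le L(\varepsilon)\big(2B_{j-1}(\varepsilon/2)+3\big),$$
and hence $B_k(\varepsilon)\le(5L(\varepsilon/2^k))^k$. Undoing the scaling gives (c). □
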